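# The AMP Phase Transition at Finite $N$: State Evolution for Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho, Johnstone and Montanari located the phase transition of approximate message passing (AMP) at the minimax mean squared error $M$ of its denoiser. Their simulations suggest that finite-size corrections vanish like a power of the dimension $N$. To justify a power law, one must follow AMP for polynomially many iterations at criticality, where it does not contract. We ask whether state evolution survives that long.

We prove that it does, with relative accuracy. For every sparse signal and undersampling ratio $\delta$, with high probability,
$$\|x^t-x_0\|^2\le 2\,(M/\delta)^t\,\|x_0\|^2\qquad\text{for all } t\le N^{1/20}.$$
This holds for minimax soft thresholding, and for firm rules that beat it at every sparsity level. After a vanishing random perturbation of the iterates it holds for every regular scalar denoiser, with no convexity or stability assumption. In each case, a margin of order $N^{-1/20}\log N$ above the asymptotic threshold suffices for recovery. For the identity denoiser, the transition window has width $N^{-1/3}$ and a Tracy–Widom profile.

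**Key words.** Approximate message passing. Finite-size scaling. Minimax risk. Firm shrinkage. State evolution.

## 1 Introduction

Noiseless compressed sensing asks for a sparse vector $x_0\in\mathbb R^N$, given $n$ measurements $y=Ax_0$. Throughout, $A$ has independent $\mathsf N(0,1/n)$ entries, $\delta=n/N$, and $\varepsilon\in(0,1)$ bounds the fraction of nonzero entries.

Donoho, Johnstone and Montanari [DJM13] showed that AMP with denoiser $\eta$ changes from failure to success at $\delta=M(\varepsilon|\eta)$. Their derivation uses state evolution, which sends $N\to\infty$ with the number of iterations fixed. They also simulated soft, firm and minimax shrinkage, and fitted offsets from the formula by $N^{-\gamma}$ with $\gamma\approx1/3$.

Can any power law be justified? At distance $g$ above the threshold, state evolution guarantees a reduction of the error by a factor of only $1-O(g)$ per step. Resolving $g=N^{-\gamma}$ therefore calls for polynomially many steps, all with the same matrix. Errors that grow by a constant factor per step would swamp the prediction after $O(\log N)$ of them.

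### 1.1 Denoising and minimax MSE

Let $Z\sim\mathsf N(0,1)$. For a scalar denoiser $\eta$ with its tuning fixed, set
$$R(\mu)=\mathbb E\,(\eta(\mu+Z)-\mu)^2,\qquad R_\varepsilon(\mu)=(1-\varepsilon)R(0)+\varepsilon R(\mu),\qquad M(\varepsilon|\eta)=\sup_\mu R_\varepsilon(\mu).$$

**Definition 1.1.** The denoiser is *regular* if it is Lipschitz, $\eta(y)-y$ is bounded, and $\eta'$ is the sum of a Lipschitz function and a function of bounded variation. We fix such a version of $\eta'$.

**Definition 1.2.** A regular denoiser is *noncontracting at sparsity $\varepsilon$* if it is piecewise linear, with finitely many kinks and at least one, and
$$\mathbb E\,\eta'(X+Z)^2\ \ge\ \mathbb E\,R(X)\tag{1.1}$$
for every $X$ independent of $Z$ with $\mathbb P(X\ne0)\le\varepsilon$.

In state evolution, the left side of (1.1) governs the growth of a small perturbation, and the right side governs the error itself. The condition says that perturbations do not shrink relative to the error.

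### 1.2 AMP reconstruction

Start from $x^0=0$ and $z^0=y$. Put $\sigma_t=\|z^t\|/\sqrt n$ and iterate
$$
\begin{aligned}
y^t&=x^t+A^{\mathsf T}z^t,\\
x^{t+1}&=\sigma_t\,\eta(y^t/\sigma_t)+\omega\,\sigma_t\,\xi^t,\\
z^{t+1}&=y-Ax^{t+1}+b_tz^t,\qquad b_t=\frac1n\sum_{i=1}^N\eta'(y_i^t/\sigma_t).
\end{aligned}\tag{1.2}
$$
The $\xi^t$ are independent standard Gaussian vectors, and we call $\omega\ge0$ the *dither level*. With $\omega=0$ this is ordinary AMP [DMM09]. If some $\sigma_t$ vanishes we freeze the iteration. The state evolution map is
$$\Psi(\sigma^2)=\frac{\sigma^2}{n}\sum_{i=1}^N R(x_{0,i}/\sigma).$$

### 1.3 The phase transition at finite $N$

Let $T=\lfloor N^{1/20}\rfloor$.

**Theorem 1.3.** *Fix $\delta_0>0$. Let $\delta\in[\delta_0,2]$ and $x_0\ne0$. Assume one of the following:*

- *(a) $\eta$ is regular and $\omega=1/T$;*
- *(b) $\eta$ is noncontracting at sparsity $\varepsilon$, $\|x_0\|_0\le\varepsilon N$, and $\omega=0$.*

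*For $N\ge N_0$, with probability at least $1-e^{-T}$,*
$$
\begin{aligned}
\sigma_{t+1}^2&=\Psi(\sigma_t^2)\,\big(1+O(T^{-2})\big)&&\text{for all }t<T,\\
\|x^t-x_0\|^2&=n\sigma_t^2\,\big(1+O(T^{-2})\big)&&\text{for all }t\le T.
\end{aligned}\tag{1.3}
$$
*Here $N_0$ and the implied constants depend only on $\eta$, $\delta_0$ and, in case (b), $\varepsilon$.*

No assumption is made on the amplitudes of $x_0$. The errors in (1.3) are relative, so the statement remains informative when $\sigma_t$ is exponentially small in $T$.

**Corollary 1.4.** *On the event of Theorem 1.3, for $N$ large and $M=M(\varepsilon|\eta)$, the following hold.*

*(i) If $\|x_0\|_0\le\varepsilon N$, then $\|x^t-x_0\|^2\le2(M/\delta)^t\|x_0\|^2$ for all $t\le T$. In particular, if $\delta\ge M(1+2T^{-1}\log N)$, then $\|x^T-x_0\|^2\le\|x_0\|^2/N$.*

*(ii) Let $x_0$ have $\lfloor\varepsilon N\rfloor$ equal positive entries, the others being zero. Suppose that $\mu_*>0$ satisfies*
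$$\varepsilon\mu_*^2\ge\delta+1/T,\qquad R_\varepsilon(\mu)\ge(\delta+1/T)\,\mu^2/\mu_*^2\quad\text{for }0\le\mu\le\mu_*.\tag{1.4}$$
*Then $\|x^t-x_0\|^2\ge\delta\|x_0\|^2/(2\varepsilon\mu_*^2)$ for all $t\le T$.*

*(iii) For soft thresholding at level $\tau$, condition (1.4) holds with $\mu_*=\tau+\sqrt{\log N}$ whenever $\delta\le M-2/T$.*

For minimax soft thresholding, the worst-case relative squared error at time $T$ therefore drops from at least $c/\log N$ to at most $1/N$ across a window of width $O(N^{-1/20}\log N)$. Condition (1.4) is a form of the superquadratic property that [DJM13] checks numerically for firm and minimax shrinkage.

### 1.4 Contributions

1. *A polynomial horizon without contraction.* Case (a) has no stability hypothesis. Case (b) assumes the reverse of the usual one.
2. *A power-law bound on the offset.* The denoisers of [DJM13] are treated in Section 2.
3. *Firm shrinkage always beats soft thresholding.* Lemma 2.2 settles a question that [DJM13] left open for $\varepsilon>1/3$.
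4. *A solvable case.* Proposition 5.1 gives the exact window for the identity denoiser.

We do not determine the true exponent for nonlinear denoisers. The value $1/20$ comes from crude estimates, and $N_0$ is far beyond simulated sizes. Outside case (b) we need the dither, and we have not verified (b) for the globally minimax rule or the exactly minimax firm rule. We estimate $\sigma_t$ by a root mean square, whereas the experiments of [DJM13] use a median. Nonseparable denoisers are not treated.

### 1.5 Related literature

For convex programs, the transition window has width $O(N^{-1/2})$ [ALMT14]. That argument is geometric and does not apply to the iterates of AMP.

State evolution was proved for fixed $t$ in [BM11], using the conditioning technique of [Bol14]. Rush and Venkataramanan [RV18] reached $t=o(\log N/\log\log N)$. Later bounds for general nonlinearities [Han24, Ree25] still deteriorate at least exponentially in $t$. Polynomial horizons are known for debiased power iteration [JP24].

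The closest work is that of Li and Wei [LW22, LW24]. They reach polynomial horizons, longer than ours, in spiked models and in sparse and robust regression. Their analysis relies on contraction estimates for the iteration, which are unavailable here. We borrow their splitting of each iterate into a Gaussian vector and a remainder in the span of earlier iterates.

Our new step is to follow the *coefficients* of that remainder instead of its norm. The empirical Onsager term $b_t$ cancels their feedback, so that each coefficient only moves backward through the history. The factors it collects on the way telescope.

Kabashima [Kab03] observed that macroscopic predictions can survive microscopic instability. Small random perturbations are used in [BMN20] to make Gram matrices invertible at fixed $t$.

## 2 Scalar-separable denoisers

Write $Y=\mu+Z$. Stein's unbiased risk formula gives
$$R(\mu)=\mathbb E\big[(\eta(Y)-Y)^2+2\eta'(Y)-1\big].\tag{2.1}$$
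Hence
$$\Lambda(\mu):=\mathbb E\,\eta'(Y)^2-R(\mu)=\mathbb E\big[(\eta'(Y)-1)^2-(\eta(Y)-Y)^2\big].$$
If $|\eta(y)-y|\le\tau$ everywhere, then $\Lambda\ge-\tau^2$. In that case (1.1) follows from
$$\Lambda(0)\ge\varepsilon\tau^2/(1-\varepsilon).\tag{2.2}$$

### 2.1 Soft thresholding

**Lemma 2.1.** *Soft thresholding at the minimax threshold $\tau=\tau^*(\varepsilon)$ is noncontracting at sparsity $\varepsilon$.*

*Proof.* The threshold minimizes $\varepsilon(1+\tau^2)+(1-\varepsilon)\mathbb E(|Z|-\tau)_+^2$, so $\varepsilon\tau=(1-\varepsilon)\mathbb E(|Z|-\tau)_+$. Also
$$\mathbb E\,\eta'(Z)^2=\mathbb E\,\eta'(Z)=\mathbb E\,Z\eta(Z)=R(0)+\tau\,\mathbb E(|Z|-\tau)_+.$$
Thus (2.2) holds with equality. ∎

### 2.2 Firm shrinkage

Firm shrinkage vanishes on $[-\tau_1,\tau_1]$, equals the identity outside $[-\tau_2,\tau_2]$, and is linear in between. Every firm rule is regular.

**Lemma 2.2.** *Let $\varepsilon\in(0,1)$ and $\tau_1=\tau^*(\varepsilon)$. For all large finite $\tau_2$, the firm rule $\eta$ is noncontracting at sparsity $\varepsilon$, and $M(\varepsilon|\eta)<M(\varepsilon|\mathrm{Soft})$.*

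*Proof.* Write $\tau=\tau_1$. The middle slope is $1+\beta$, where $\beta=\tau/(\tau_2-\tau)$. We have $|\eta(y)-y|\le\tau$ and $|\eta|\le(1+\beta)|\eta^{\rm soft}|$. By the proof of Lemma 2.1,
$$\Lambda(0)\ge(1+\beta)^2\Big[\frac{\varepsilon\tau^2}{1-\varepsilon}-\mathbb P(|Z|>\tau_2)\Big].$$
Since $\tau_2>\tau/\beta$, this gives (2.2) for small $\beta$.

Now fix $u>\tau$ with $\varepsilon\tau(u-\tau)>6$. For $\tau_2\ge u$, the integrand in (2.1) is at most
$$1+\tau^2+2\beta-2\cdot\mathbf 1\{|Y|<\tau\}-\beta\tau(u-\tau)\,\mathbf 1\{|Y|\ge u\}.$$
If $|\mu|\ge u$, the last event has probability at least $1/2$. If $|\mu|\le u$, the first has probability bounded below independently of $\beta$. For small $\beta$ we get
$$\sup R\le1+\tau^2+2\beta-\beta\tau(u-\tau)/2,\qquad R(0)\le R^{\rm soft}(0)+3\beta.$$
Hence $M(\varepsilon|\eta)-M(\varepsilon|\mathrm{Soft})\le\beta\,[3-\varepsilon\tau(u-\tau)/2]<0$. ∎

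### 2.3 Minimax shrinkage

The globally minimax denoiser is the posterior mean for a least favorable prior [BC83], and it has bounded risk.

**Lemma 2.3.** *A posterior mean $\eta(y)=\mathbb E[X\mid X+Z=y]$ with bounded risk is regular.*

*Proof.* Since $\eta$ is nondecreasing, $R(y)\ge(\eta(y)-y)^2/2$. So $|\eta(y)-y|\le L$ for some $L$. The marginal density $p$ satisfies $p'/p=\eta(y)-y$, whence
$$\mathbb E\big[e^{s(X-y)}\mid X+Z=y\big]=e^{s^2/2}\,\frac{p(y+s)}{p(y)}\le e^{s^2/2+L|s|}.$$
The second and third posterior cumulants, which are $\eta'$ and $\eta''$, are therefore bounded. ∎

## 3 An exact description of the iterates

By homogeneity assume $\|x_0\|^2=n$, and write $e^t=x^t-x_0$. Positive constants $c,C$ have the dependence allowed in Theorem 1.3, and never depend on $t$. We take $N$ large and set
$$a=T^{-4}/\log N,\qquad\Delta=T^{-9}\log N,\qquad\langle X,Y\rangle=\frac1n\sum_{i=1}^NX_iY_i.$$

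### 3.1 Gaussian conditioning

**Lemma 3.1.** *On an enlarged probability space there are matrices $U=[u_0,\dots,u_T]$ and $V=[v_0,\dots,v_T]$ with orthonormal columns, a standard Gaussian matrix $G\in\mathbb R^{N\times(T+1)}$ independent of the $\xi^t$, and an upper triangular matrix $\Gamma$, such that*
$$A^{\mathsf T}U=V(I+\Gamma)+G/\sqrt n,\tag{3.1}$$
*$e^t\in\mathrm{span}(v_0,\dots,v_t)$ and $z^t\in\mathrm{span}(u_0,\dots,u_t)$. With probability at least $1-e^{-T^2}$, both $\|\Gamma\|$ and $|\sigma_0-1|$ are at most $\Delta$.*

*Proof.* Condition on all the $\xi^t$. Reveal $Av_0,\ A^{\mathsf T}u_0,\ Av_1,\ A^{\mathsf T}u_1,\dots$ in this order. Here $v_t$ is obtained from $e^t$ by Gram–Schmidt. If $e^t$ lies in the previous span, take any new orthonormal direction determined by the past. Write the part of $Av_t$ orthogonal to $u_0,\dots,u_{t-1}$ as $\chi_tu_t$, with $\chi_t\ge0$. The span properties follow from (1.2).

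At each stage, the block of $A$ orthogonal to the revealed left and right directions is Gaussian and independent of the past. So $n\chi_t^2\sim\chi^2_{n-t}$, and $A^{\mathsf T}u_t=\chi_tv_t+\tilde G_t/\sqrt n$, where $\tilde G_t$ is conditionally standard Gaussian on $\{v_0,\dots,v_t\}^\perp$.

Put $G_t=\tilde G_t+\sum_{j\le t}\gamma_{jt}v_j$, with new independent standard Gaussians $\gamma_{jt}$. Given the past, $G_t\sim\mathsf N(0,I_N)$. This proves (3.1), with $\Gamma_{jt}=(\chi_t-1)\mathbf 1_{j=t}-\gamma_{jt}/\sqrt n$ for $j\le t$. Finally $\sigma_0=\chi_0$, and Gaussian concentration bounds both quantities by $CT/\sqrt n\le\Delta$. ∎

Normalize the iterates by
$$w^t=\frac{e^t}{\sigma_t},\qquad f^t=\frac{e^{t+1}}{\sigma_t},\qquad\rho^t=\frac{y^t-x_0}{\sigma_t},\qquad\mu^t=\frac{x_0}{\sigma_t},\qquad\kappa_t=\frac{\sigma_t}{\sigma_{t+1}}.$$
Let $\zeta_t=U^{\mathsf T}z^t/\|z^t\|$ and $p_t=V^{\mathsf T}w^t/\sqrt n$. Both are supported on coordinates $0,\dots,t$, and $\zeta_t$ is a unit vector. If $e^0,\dots,e^t$ are linearly independent, there is a unique vector $c_t=(c_{t0},\dots,c_{tt})$ with
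$$p_t+(I+\Gamma)\zeta_t=\sum_{j\le t}c_{tj}\,p_j.\tag{3.2}$$
By (3.1), the first two lines of (1.2) become
$$\rho^t=G\zeta_t+\sum_{j\le t}c_{tj}w^j,\qquad f^t=\eta(\mu^t+\rho^t)-\mu^t+\omega\xi^t,\qquad w^{t+1}=\kappa_tf^t,\tag{3.3}$$
with $w^0=-x_0/\sigma_0$. The third line becomes
$$\frac{U^{\mathsf T}z^{t+1}}{\sqrt n\,\sigma_t}+\frac{V^{\mathsf T}f^t}{\sqrt n}=b_t\zeta_t-\frac{G^{\mathsf T}f^t}{n}-\Gamma^{\mathsf T}\frac{V^{\mathsf T}f^t}{\sqrt n}.\tag{3.4}$$
When $\sigma_{t+1}>0$, the left side equals $(\zeta_{t+1}+p_{t+1})/\kappa_t$. State evolution corresponds to $c_t=0$. We shall prove that $\|c_t\|_1\le a$.

### 3.2 Freezing the parameters

If $|\eta(y)-y|\le L$, then, with $Z'$ an independent copy of $Z$,
$$C\ge R(\mu)\ge\operatorname{Var}\eta(\mu+Z)\ge\tfrac12\,\mathbb E(|Z-Z'|-2L)_+^2=c>0.\tag{3.5}$$
Fix $K\ge2$ so that $n^{-1}\sum_iR(\mu_i)+\omega^2/\delta$ always lies in $[2/K^2,K^2/2]$.

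Call a list $\theta=(\zeta_s,c_s,\sigma_s)_{s\le t}$, with $t\le T$, *admissible* if the $\zeta_s$ are unit vectors in $\mathbb R^{T+1}$, $\|c_s\|_1\le a$, $\sigma_0\in[1/2,2]$, and $\kappa_s\in[1/K,K]$ for $s<t$.

For a deterministic admissible $\theta$, equations (3.3) define random vectors with independent coordinates. We write $\mathsf E$ for expectation over $(G,\xi)$ with $\theta$ held fixed. We also put
$$D^s=\eta'(\mu^s+\rho^s),\qquad h^s=G\zeta_s,$$
and let $\bar f^s,\bar D^s$ be the vectors obtained from $f^s,D^s$ on replacing $\rho^s$ by $h^s$.

**Lemma 3.2.** *(i) For admissible $\theta$, each $\rho_i^s$ has a density bounded by $C$, and*
$$\mathsf E\langle f^s-\bar f^s,f^s-\bar f^s\rangle\le Ca^2,\qquad\mathsf E\langle\mathbf 1,|D^s-\bar D^s|\rangle\le Ca^{2/3}.$$

*(ii) With probability at least $1-e^{-T^2}$, simultaneously for all admissible $\theta$,*
$$|\langle X,Y\rangle-\mathsf E\langle X,Y\rangle|\le\Delta,\qquad|\langle\mathbf 1,D^s\rangle-\mathsf E\langle\mathbf 1,D^s\rangle|\le\Delta.$$
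*Here $s\le t$, and $X,Y$ range over $w^0,f^0,\dots,f^t$ and all $Gu$ with $\|u\|=1$.*

The proof is in Appendix A. Because (ii) is uniform, it applies to the random $\theta$ produced by the algorithm.

## 4 Validity of state evolution

### 4.1 Private variance

We shall show that each Gaussian input $h^s$, $s\ge1$, contains a component independent of all the other inputs. We call the variance of this component *private*. The next lemma describes its passage through the denoiser.

For $\lambda\in[0,1]$, let $h=\sqrt{1-\lambda}\,Z'+\sqrt\lambda\,Z$ and
$$Q(\mu,\lambda)=\mathbb E\operatorname{Var}\big(\eta(\mu+h)\mid Z'\big).$$

**Lemma 4.1.** *For regular $\eta$,*
$$Q(\mu,\lambda)\ge\lambda\,\mathbb E\big(\mathbb E[\eta'(\mu+h)\mid Z']\big)^2,\qquad Q(\mu,\lambda)\ge c\lambda.\tag{4.1}$$
*If $\eta$ is noncontracting at sparsity $\varepsilon$, and $\mu\in\mathbb R^N$ has at most $\varepsilon N$ nonzero entries, then*
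$$\sum_iQ(\mu_i,\lambda)\ge\lambda\,(1-C\sqrt\lambda)\sum_iR(\mu_i).\tag{4.2}$$

*Proof.* The conditional variance is at least the squared conditional covariance with $Z$. Gaussian integration by parts then gives the first bound.

If $\hat\eta_k$ are the orthonormal Hermite coefficients of $\eta(\mu+\cdot)$, then
$$Q=\sum_{k\ge1}\hat\eta_k^2\big(1-(1-\lambda)^k\big)\ge\lambda\operatorname{Var}\eta(\mu+Z).$$
The second bound follows from (3.5).

Let $h'$ be a conditionally independent copy of $h$ given $Z'$. Then $\mathbb E|h-h'|\le C\sqrt\lambda$, and any fixed point separates $h$ from $h'$ with probability at most $C\sqrt\lambda$. By regularity, $\mathbb E|\eta'(\mu+h)-\eta'(\mu+h')|\le C\sqrt\lambda$. So
$$Q\ge\lambda\,\mathbb E\big[\eta'(\mu+h)\,\eta'(\mu+h')\big]\ge\lambda\big(\mathbb E\,\eta'(\mu+Z)^2-C\sqrt\lambda\big).$$
Sum over $i$, and apply (1.1) and (3.5). ∎

### 4.2 Proof of Theorem 1.3

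Work on the events of Lemmas 3.1 and 3.2. Define $\lambda_0=0$ and, recursively,
$$q_j=\frac1n\sum_iQ(\mu_i^j,\lambda_j)+\frac{\omega^2}{\delta},\qquad\lambda_{j+1}=\Big(1-\frac1T\Big)\kappa_j^2q_j.\tag{4.3}$$
There is one exception: in case (b) we set $q_0=(\log N)^{-5}$. We prove two statements by induction on $t\le T$.

- **(H1)** The vectors $e^0,\dots,e^t$ are linearly independent, and the algorithm's list $(\zeta_s,c_s,\sigma_s)_{s\le t}$ is admissible.
- **(H2)** $\operatorname{Gram}(\zeta_0,\dots,\zeta_t)\succeq\operatorname{diag}(\lambda_0,\dots,\lambda_t)$. In particular $\lambda_s\le1$.

At $t=0$, the only nonzero coordinates of $\zeta_0$ and $p_0$ are $-1$ and $1/\sigma_0$. Hence $|c_{00}|$ and $\|\zeta_0+p_0\|$ are at most $C\Delta$, and both statements hold. Now assume them through time $t<T$. The conclusions of the steps below are then also available at earlier times.

**Step 1: the Onsager cancellation.** Freeze $\theta$, and let $\nabla$ be the gradient in the $i$th row of $G$. Since each $\rho_i^s$ has a density, the chain rule applies almost everywhere in (3.3):
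$$\nabla\rho_i^s=\zeta_s+\sum_{j<s}c_{s,j+1}\,\kappa_j\,D_i^j\,\nabla\rho_i^j.$$
By induction, $\nabla\rho_i^s-\zeta_s$ is a combination of the $\zeta_j$ whose coefficients have $\ell_1$ norm at most $Ca$. Gaussian integration by parts now gives
$$\frac1n\mathsf E\,G^{\mathsf T}f^t=\frac1n\sum_i\mathsf E\big[D_i^t\nabla\rho_i^t\big]=\mathsf E\langle\mathbf 1,D^t\rangle\,\zeta_t+\sum_{j<t}c_{t,j+1}\kappa_j\,\mathsf E\langle D^t,D^j\rangle\,\zeta_j+\sum_{j<t}\alpha_j\zeta_j,$$
with $\|\alpha\|_1\le Ca^2$.

Since $b_t=\langle\mathbf 1,D^t\rangle$, the first term cancels in (3.4). By Lemma 3.2, the right side of (3.4) is
$$-\sum_{j<t}c_{t,j+1}\kappa_j\,\mathsf E\langle D^t,D^j\rangle\,\zeta_j-\sum_{j<t}\alpha_j\zeta_j+r,\qquad\|r\|\le C\Delta.\tag{4.4}$$
This vector has norm at most $Ca$. The two vectors on the left of (3.4) have norms $\sigma_{t+1}/\sigma_t$ and $\langle f^t,f^t\rangle^{1/2}$. Using Lemma 3.2 again,
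$$\kappa_t^{-2}=\mathsf E\langle\bar f^t,\bar f^t\rangle+O(a)=\frac1n\sum_iR(\mu_i^t)+\frac{\omega^2}{\delta}+O(a),\qquad\|\zeta_{t+1}+p_{t+1}\|\le Ca.\tag{4.5}$$
In particular $\kappa_t\in[1/K,K]$.

**Step 2: private variances do not collapse.** By (4.1), $\lambda_{j+1}\ge c\lambda_j$ for $j\le t$. We claim that
$$\lambda_j\ge cT^{-2}\qquad(1\le j\le t+1).\tag{4.6}$$
In case (a) this follows from the dither term in (4.3).

In case (b) we have $\lambda_1\ge T^{-2}$. For $j\ge1$, (4.2) and (4.5) give
$$\lambda_{j+1}\ge\lambda_j\big(1-C/T-C\sqrt{\lambda_j}\big).$$
When the sequence crosses below $T^{-2}$, it is still at least $cT^{-2}$. While it stays below, each step multiplies it by at least $1-C/T$. There are at most $T$ steps, so (4.6) holds.

**Step 3: the Gram matrices.** By (H2), we may represent
$$h^j=\tilde h^j+\sqrt{\lambda_j}\,Z^j\qquad(j\le t),$$
where the $Z^j$ are standard Gaussian vectors, independent of each other and of the Gaussian array $\tilde h$. Use the inner product $\mathsf E\langle\cdot,\cdot\rangle$. The vectors $\psi^j=\bar f^j-\mathsf E[\bar f^j\mid\tilde h]$ are orthogonal to each other and to all functions of $\tilde h$.

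In case (a), $\psi^j$ has squared norm $q_j$. The Gram matrix $\bar S$ of $(w^0,\kappa_0\bar f^0,\dots,\kappa_t\bar f^t)$ therefore satisfies
$$\bar S\succeq\operatorname{diag}(0,\kappa_0^2q_0,\dots,\kappa_t^2q_t).\tag{4.7}$$

In case (b) the same holds for $j\ge1$, but $\psi^0=0$. We obtain a substitute from the kinks of $\eta$. For $1\le j\le t$, (4.5) and Lemma 3.2 give
$$\zeta_0^{\mathsf T}\zeta_j=\kappa_{j-1}\langle w^0,\mathsf E\bar f^{j-1}\rangle+O(a).$$
By (3.5), a fixed fraction of the squared norm of $\bar f^{j-1}$ is variance. Hence $|\zeta_0^{\mathsf T}\zeta_j|\le1-c$.

Let $\eta'$ have jumps $J_l$ at the points $y_l$, and let $\varphi$ be the Gaussian density. Two integrations by parts give
$$\mathbb E\,\eta(Z)e^{\mathrm i\nu Z}=-\nu^{-2}\Big(\sum_lJ_l\varphi(y_l)e^{\mathrm i\nu y_l}+o(1)\Big)\qquad(\nu\to\infty).$$
The trigonometric sum has positive mean square. So there are $\nu\in[\log N,2\log N]$ and a phase $\vartheta$ with $\mathbb E\,\eta(Z)\cos(\nu Z+\vartheta)\ge c\nu^{-2}$. Set
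$$\phi_i=\cos(\nu h_i^0+\vartheta)\,\mathbf 1\{x_{0,i}=0\}.$$
This vector is a function of $\tilde h$, is orthogonal to $w^0$, and has norm between $c$ and $C$. The projection of $\bar f^0$ on $\phi$ has squared norm at least $c\nu^{-4}\ge q_0$. Take this projection as $\psi^0$.

For $j\ge1$, the conditional variance of $h_i^0$ given $h_i^j$ is at least $c$. Thus $|\mathsf E\langle\bar f^j,\phi\rangle|\le Ce^{-c\nu^2}\le1/N$. Remove the $\phi$-component from these $\bar f^j$ before forming $\bar S$. This changes its entries by $O(1/N)$, and (4.7) now holds in case (b) too.

Let $\mathsf x=(\mathsf x_0,\dots,\mathsf x_{t+1})$. By (4.6) and (4.7), $\sum_{j\ge1}|\mathsf x_j|\le CT^{3/2}(\mathsf x^{\mathsf T}\bar S\mathsf x)^{1/2}$. Since $\bar S_{00}\ge1/4$ and $\bar S_{jj}\le C$, the triangle inequality gives the same bound for $|\mathsf x_0|$. Therefore
$$\|\mathsf x\|_1^2\le CT^3\,\mathsf x^{\mathsf T}\bar S\mathsf x.\tag{4.8}$$
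Any symmetric matrix within $Ca$ of $\bar S$ entrywise consequently dominates $(1-CaT^3)\bar S$. Since $aT^4\to0$, it dominates $(1-1/T)\bar S$.

By Lemma 3.2 this applies to $\operatorname{Gram}(p_0,\dots,p_{t+1})$. By (4.5) it also applies to $\operatorname{Gram}(\zeta_0,\dots,\zeta_{t+1})$. The second application proves (H2) at time $t+1$. The first shows that $e^0,\dots,e^{t+1}$ are linearly independent, and that
$$\|\mathsf x\|_1\le CT^{3/2}\,\Big\|\sum_{j\le t+1}\mathsf x_jp_j\Big\|.\tag{4.9}$$

**Step 4: the coefficients move backward.** Multiply (4.4) by $\kappa_t$ to obtain $\zeta_{t+1}+p_{t+1}$. Substitute $\zeta_j=-p_j+\sum_lc_{jl}p_l-\Gamma\zeta_j$, which is (3.2). Compare the result with (3.2) at time $t+1$, and use (4.9) to convert the remainder into coefficients. This gives
$$c_{t+1,j}=m_{tj}\,c_{t,j+1}\,\mathbf 1_{j<t}+d_{t+1,j},\qquad\|d_{t+1}\|_1\le C(a^2+T^{3/2}\Delta),\tag{4.10}$$
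where $m_{tj}=\kappa_t\kappa_j\,\mathsf E\langle D^t,D^j\rangle$. Put $d_0=c_0$, which obeys the same bound.

Always $|m_{tj}|\le C$. For $1\le j<t$, the vectors $\bar D^t$ and $\bar D^j$ are independent given $\tilde h$. Cauchy–Schwarz and (4.1) give
$$|\mathsf E\langle\bar D^t,\bar D^j\rangle|\le\sqrt{\frac{q_t\,q_j}{\lambda_t\,\lambda_j}}.$$
Replacing $\bar D$ by $D$ costs $Ca^{2/3}\le C/T$. Since $\lambda_{s+1}\ge c\lambda_s$, (4.3) yields
$$|m_{tj}|\le\Big(1+\frac CT\Big)\sqrt{\frac{\lambda_{t+1}}{\lambda_t}\cdot\frac{\lambda_{j+1}}{\lambda_j}}\qquad(1\le j<t).\tag{4.11}$$

Now unroll (4.10). A term $d_{sl}$ created at time $s$ and position $l$ sits at position $l-k$ after $k$ further steps. While $l-k\ge1$, the factors in (4.11) telescope. By (4.6), the term has been multiplied by at most
$$C\sqrt{\frac{\lambda_{s+k}}{\lambda_s}\cdot\frac{\lambda_l}{\lambda_{l-k}}}\le CT^2.$$
The move to position $0$ costs one more constant factor, after which the term disappears. Summing over the at most $T+1$ creation times,
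$$\|c_{t+1}\|_1\le CT^3\big(a^2+T^{3/2}\Delta\big)=o(a).$$
This proves (H1) at time $t+1$ and closes the induction.

Finally, $\omega^2+a=O(T^{-2})$ and $\|e^t\|^2=n\sigma_t^2\|p_t\|^2$. So (4.5) gives both lines of (1.3). The exceptional probability is at most $2e^{-T^2}\le e^{-T}$. ∎

## 5 Finite-$N$ scaling

### 5.1 Proof of Corollary 1.4

(i) Sparsity gives $\Psi(\sigma^2)\le(M/\delta)\sigma^2$. Iterate (1.3), noting that $(1+CT^{-2})^T\to1$.

(ii) Let $\mu_t$ be the common nonzero value of $x_0/\sigma_t$. By (1.3), $\mu_0^2=(\delta/\varepsilon)(1+O(T^{-2}))\le\mu_*^2$. If $\mu_t\le\mu_*$, then
$$\mu_{t+1}^2=\frac{\delta\mu_t^2}{R_\varepsilon(\mu_t)}\big(1+O(T^{-2})\big)\le\frac{\delta\mu_*^2}{\delta+1/T}\big(1+O(T^{-2})\big)\le\mu_*^2.$$
The relative squared error is $(1+o(1))\,\delta/(\varepsilon\mu_t^2)$, which gives the claim.

(iii) For soft thresholding, $R'(\mu)=2\mu\,\mathbb P(|\mu+Z|\le\tau)$. Thus $R_\varepsilon$ is concave in $\mu^2$, and $R_\varepsilon(\mu)/\mu^2$ is nonincreasing. By (2.1), at $\mu_*=\tau+\sqrt{\log N}$,
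$$R_\varepsilon(\mu_*)\ge M-(2+\tau^2)N^{-1/2}\ge\delta+1/T.$$
Since $\mu_*\to\infty$, both parts of (1.4) hold. ∎

### 5.2 A solvable case

The identity denoiser has $M=1$. Linear algebra recovers $x_0$ as soon as $n\ge N$, but AMP needs more measurements.

We use Johnstone's theorem [Joh01]. If $n\ge N$ and $n/N\to1$, then
$$\frac{n\,\lambda_{\max}(A^{\mathsf T}A)-(\sqrt n+\sqrt N)^2}{2^{4/3}N^{1/3}}$$
converges in law to the Tracy–Widom distribution $F_1$. The stability calculation below is standard; compare [RSFS19].

**Proposition 5.1.** *Let $\eta(y)=y$, $\omega=0$, $x_0\ne0$, and $n=N+\lfloor sN^{2/3}\rfloor$ with $s>0$. Then*
$$\lim_{N\to\infty}\mathbb P\big(x^t\to x_0\text{ as }t\to\infty\big)=F_1\big(2^{-10/3}s^2\big).$$

*Proof.* Here $b_t=b=N/n<1$, and
$$e^{t+1}=(1+b-A^{\mathsf T}A)\,e^t-b\,e^{t-1},\qquad e^{-1}:=e^0.$$
An eigenvalue $\ell>0$ of $A^{\mathsf T}A$ gives the characteristic equation $u^2-(1+b-\ell)u+b=0$. Both roots lie in the open unit disc exactly when $\ell<2(1+b)$.

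If $\ell>2(1+b)$, one root is below $-1$. The initial condition excites it almost surely, because the other root is not $1$ and the eigenvector is not orthogonal to $x_0$. So, almost surely, AMP converges to $x_0$ exactly when $n\lambda_{\max}<2(n+N)$. It remains to note that
$$2(n+N)-(\sqrt n+\sqrt N)^2=(\sqrt n-\sqrt N)^2\sim s^2N^{1/3}/4.\qquad∎$$

The window for convergence of AMP can thus be wider than the $N^{-1/2}$ of convex programs. The exponent agrees with the fit in [DJM13], but this linear example does not establish that exponent for thresholding rules.

## Appendix A. Proof of Lemma 3.2

Let $g_i$ collect the $i$th row of $G$ and the $i$th entries of the $\xi^s$. For fixed $\theta$, the $i$th coordinates in (3.3) depend only on $g_i$.

**Part (i).** Induction on $s$ shows that $w_i^s$ and $f_i^s$ are $C$-Lipschitz in $g_i$, with $L^2$ norm at most $C(1+|x_{0,i}|)$. The constants do not grow with $s$, since each bound $B_s$ obeys $B_{s+1}\le C+Ca\max_{j\le s}B_j$. It follows that $\rho_i^s-h_i^s$ is $Ca$-Lipschitz, with $L^2$ norm at most $Ca(1+|x_{0,i}|)$. As $\|x_0\|^2=n$, this gives the estimate for $f^s-\bar f^s$.

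Along the direction $\zeta_s$, the function $\rho_i^s$ increases with slope at least $1/2$. Conditioning on the orthogonal directions shows that its density is bounded.

For $r>0$, the expected oscillation of $\eta'$ on the interval of radius $r$ about $\mu_i^s+h_i^s$ is at most $Cr$. The average over $i$ of $\mathbb P(|\rho_i^s-h_i^s|>r)$ is at most $Ca^2/r^2$. Taking $r=a^{2/3}$ gives the estimate for $D^s-\bar D^s$.

**Part (ii).** First fix $\theta$ and the unit vectors $u$. The centered coordinates of $X$ and $Y$ are uniformly sub-Gaussian, and $\|\mathsf EX\|^2,\|\mathsf EY\|^2\le Cn$. Expand $\langle X,Y\rangle$ about the means. Apply Bernstein's inequality to the quadratic term and the sub-Gaussian tail bound to the linear terms. A deviation of $\Delta/10$ then has probability at most $Ce^{-cN\Delta^2}$. Hoeffding's inequality gives the same bound for the average of any fixed bounded function of $\mu_i^s+\rho_i^s$.

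Next choose a net of admissible lists and unit vectors. Use mesh $N^{-10}$ for $\zeta_s$ and $u$ in $\ell_2$, mesh $N^{-10}$ for $c_s$ in $\ell_1$, and mesh $N^{-10}K^{-T}$ for $\log\sigma_s$. The net has at most $\exp(CT^2\log N)$ points. Since $N\Delta^2\ge T^2\log^2N$, a union bound over the net and over $s,t$ applies.

We have $|\mu_i^s|\le2\sqrt n\,K^T$. By the induction in part (i), moving to the nearest net point changes $\mu_i^s$, $\rho_i^s$ and $f_i^s$ by at most $CN^{-9}(1+\|g_i\|)$. Outside an event of probability $e^{-N}$, all $\|g_i\|\le N$, and these changes are at most $N^{-7}$. This extends the bounds to all $\theta$ for the inner products and for the Lipschitz part of $\eta'$.

The remaining part of $\eta'$ is a difference of two bounded nondecreasing functions. For each such function $\Theta$, its value at $\theta$ lies between the values $\Theta(\mu_i^s+\rho_i^s\pm2N^{-7})$ at the net point. Apply Hoeffding's inequality to these two brackets. By the density bound, their expectations differ from the expectation at $\theta$ by $O(N^{-7})$. ∎

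## References

- [ALMT14] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).
- [BC83] P. Bickel and J. Collins. Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45 (1983).
- [BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57 (2011).
- [BMN20] R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9 (2020).
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325 (2014).
- [DJM13] D. Donoho, I. Johnstone and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory* 59 (2013). arXiv:1111.1041.
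- [DMM09] D. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.* 106 (2009).
- [Han24] Q. Han. Entrywise dynamics and universality of general first order methods. Preprint, 2024.
- [Joh01] I. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29 (2001).
- [JP24] C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. Preprint, 2024.
- [Kab03] Y. Kabashima. A CDMA multiuser detection algorithm on the basis of belief propagation. *J. Phys. A* 36 (2003).
- [LW22] G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. Preprint, 2022.
- [LW24] G. Li and Y. Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. Preprint, 2024.
- [Ree25] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. Preprint, 2025.
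- [RSFS19] S. Rangan, P. Schniter, A. Fletcher and S. Sarkar. On the convergence of approximate message passing with arbitrary matrices. *IEEE Trans. Inf. Theory* 65 (2019).
- [RV18] C. Rush and R. Venkataramanan. Finite sample analysis of approximate message passing algorithms. *IEEE Trans. Inf. Theory* 64 (2018).
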